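# The Limits of Load Balancing in Fat Trees: Near-Tight Worst-Case Bounds at Line Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

McClure et al. call a load balancer optimal if its queues do not grow with the message size, and use a queueing approximation to argue that their switch-based scheme, Ofan, meets this criterion. This leaves open how small the delay can be.

We determine, up to logarithmic factors, the least possible worst-case increase in collective completion time (CCT). The setting is a slotted three-level fat tree of power-of-two radix $k$, with line-rate senders and shortest-path routing. Schemes may be randomized and may use any feedback that is at least $\tau$ packet times old. For collectives lasting at least $K$ packet times, the answer is $\sqrt{\min(\tau,K)}$. Under a fixed permutation, $K=k$ for switch-based schemes and $K=k^2$ for host-based schemes. If the permutation may change over time, these values become $k^2$ and $k^3$.

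Thus, on worst-case permutations, Ofan is within a factor $O(\sqrt{\log k})$ of the best scheme once $\tau\ge k$. Every host-based scheme is polynomially worse once $\tau\ge k^2$. For faster feedback we introduce *damped spraying*, which yields the remaining upper bounds. All upper bounds hold for the exact network of FIFO queues.

## 1 Introduction

**Load balancing at line rate.** A training collective can keep every link of a fat tree busy. Any transmission opportunity lost by the load-balancing (LB) layer then extends the CCT. McClure et al. [1] show that random spraying, round-robin and join-the-shortest-queue build queues that grow with the message size $m$. Their remedy, Ofan, rotates packets over the uplinks of a switch, with one pointer per destination rack or pod.

**What remains open.** Their criterion, a queue that is $O(1)$ in $m$, ignores the size of the network. It gives the same score to Ofan and to the host-based rotation DRB [3], although their simulations show the two moving apart as the network grows. Their lower bounds concern four particular schemes, and their upper bounds are exact only at the edge uplinks. The questions that motivate [1] and its predecessor [2] therefore remain open. Can some other scheme do much better than Ofan? Are switches inherently better than hosts? What is congestion feedback worth?

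**A square-root law.** We answer these questions for worst-case workloads. Let $\tau$ be the number of packet times that remote information needs to reach a device. For $m\ge K$, the optimal CCT increase is $\sqrt{\min(\tau,K)}$ up to logarithmic factors, with $K$ as in Table 1.

| | Fixed permutation | Changing permutations |
|---|---|---|
| Switch-based LB | $K=k$ | $K=k^2$ |
| Host-based LB | $K=k^2$ | $K=k^3$ |

*Table 1: The feedback delay beyond which feedback is worth at most a logarithmic factor.*

The proof rests on three ideas.

**(1) Starvation.** One heavy sender can supply at most half of what two receiving pods need through each core. The rest must come from light senders that cannot yet know about one another. Their total fluctuates under every scheme, so some downlinks go idle.

**(2) Pointer counting.** Each randomly started pointer contributes an independent error of less than one packet. Up to a constant, $K$ is the number of pointers that can feed one link.

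**(3) Damping.** Stale link counters can be used safely if they tilt the spraying probabilities linearly, with a gain of about $1/\tau$.

**Contributions.** In the model of §2:

- We prove a worst-case CCT lower bound of $\Omega(\sqrt{\min(\tau,K)})$ for every scheme when $m\ge K$. For fixed permutations it also bounds the average queue (§3).
- We prove that Ofan has expected maximum delay $O(\sqrt{k\log k})$ for every permutation and every message size, with no queueing approximation (§4).
- We introduce damped spraying, which has delay $O(\sqrt{\tau\log(km)}+\log(km))$ on every sequence of permutations fixed in advance. Its worst-case maximum delay is optimal up to a constant when $\tau\le k$ and $k^8\le m\le 2^\tau$ (§5).

§6 discusses limitations and §7 reviews related work. The proofs are in the appendices.

## 2 Background and Model

### 2.1 Network and Workloads

**Fat tree.** Let $k\ge16$ be a power of two and let $w=k/2$. There are $2w$ pods, each with $w$ edge switches and $w$ aggregation switches. An edge switch and its $w$ hosts form a *rack*, so there are $n=2w^3$ hosts. Inside a pod, every edge switch is linked to every aggregation switch. For $a,j\in\{1,\dots,w\}$, core $(a,j)$ is linked to aggregation switch $a$ of every pod. Packets follow shortest paths.

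**Time.** Each directed link transmits at most one packet per slot. As in the analysis of [1], buffers are unbounded, and there are no losses, ACKs or congestion control. We exclude fixed link latencies from the delays, so a packet that never waits is delivered in the slot of its release.

**Workloads.** A *changing workload* is a sequence $\pi_1,\dots,\pi_m$ of partial permutations of the hosts, without fixed points. In slot $t$, each host $s$ in the domain of $\pi_t$ releases one packet for $\pi_t(s)$. This covers any all-to-all or all-to-all-v exchange that is paced as a sequence of matchings.

A *permutation workload* is the special case in which every $\pi_t$ is the same full permutation. The workload is chosen independently of the scheme's random bits and is not announced to the scheme.

**Metrics.** We use three:

- The *CCT increase* $Z$ is the number of slots after slot $m$ needed to deliver all packets.
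- The *maximum delay* $D$ is the longest time from a release to its delivery.
- The *average queue* $q(m)$ is the number of packets waiting anywhere, averaged over the ends of slots $1,\dots,m$ and divided by the number $5n$ of switch queues.

Both $Z$ and $q(m)$ are at most $D$.

### 2.2 LB Schemes

Fix a feedback delay $\tau\in\{1,2,\dots,\infty\}$. The *view* of a device in slot $t$ consists of:

1. the slot number and a random string $\omega$ shared by all devices;
2. the packets released below the device up to slot $t$, that is, by the host itself, in the rack of an edge switch, or in the pod of an aggregation switch;
3. the entire workload up to slot $t-\tau$.

Items 1 and 3 determine the whole network history up to slot $t-\tau$. They therefore subsume every congestion mark, telemetry report or control message of that age. Physically, $\tau$ is the latency of the fastest remote signal that the scheme uses, including information carried by data packets.

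In a **host-based** scheme, a host fixes the path of each packet when sending it, as a function of its view. In a **switch-based** scheme, hosts, edge switches and aggregation switches all act on northbound packets as functions of their own views. Memory and computation are unlimited.

Ofan, and adaptive routing based on local uplink queues, are switch-based with $\tau=\infty$. Our lower bounds allow schemes to hold and reorder packets. Our upper bounds use FIFO queues, with simultaneous arrivals ordered by input port. A host-based FIFO scheme is also a switch-based scheme.

### 2.3 Main Result

For a cell of Table 1, let
$$\mathrm{OPT}=\inf_{\text{schemes}}\ \max_{\text{workloads}}\ \mathbb E[Z].$$
Put $\ell=\log k$ for permutation workloads and $\ell=\log(km)$ for changing workloads.

**Theorem 1.** *In each cell of Table 1, for every $\tau$ and every $m\ge K$,*
$$\Omega\Big(\sqrt{\min(\tau,K)}\Big)\ \le\ \mathrm{OPT}\ \le\ O\Big(\sqrt{\min(\tau,K)\,\ell}+\ell\Big).$$
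*The same bounds hold with $D$ in place of $Z$ and, for permutation workloads, with $q(m)$ in place of $Z$. The implied constants are absolute.*

Appendix F derives this from the results of the next three sections.

## 3 Limits of All LB Schemes

### 3.1 The Starvation Problem

It is tempting to argue that independent senders must collide on the downlinks. That argument fails. With a common clock, each flow can take the phase of its rotation from its destination address, which spreads the traffic perfectly over the downlinks. The imbalance then moves to the uplinks, where the source can see it and try to repair it. A general lower bound must constrain both sides at once.

Consider two receiving pods whose hosts are split into $2N$ equal bundles. Each bundle has its own potential *light* sender, and these senders lie in different pods. A random half of them feed their bundles. A single *heavy* pod feeds all the other bundles.

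During the first $T=N/2$ slots, the two receiving pods need $2T$ packets through each core to stay busy. The heavy pod has only one link to that core, so it supplies at most $T$. The active light senders must supply the other $T$.

In this period, a light sender has half a packet per core on average, but it must send a whole number through each. If $T\le\tau$, it cannot know which other senders are active. The light supply through a core is therefore the sum of a random half of $2N$ fixed integers. Such a sum misses $N/2$ by $\Omega(\sqrt N)$ on average. The resulting idle time is never recovered, since the receivers remain fully loaded.

### 3.2 CCT Lower Bounds

If hosts choose the paths, each host can be a separate light sender, and $N$ can be of order $k^2$ instead of $k$. If the permutation changes, we can repeat the construction about $k$ times with fresh senders, and the fluctuations accumulate. This gives the four values of $K$ (proof in Appendix B).

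**Theorem 2.** *Fix a cell of Table 1 and let $m\ge K$. Every scheme with feedback delay $\tau$ has a workload on which*
$$\mathbb E[Z]=\Omega\Big(\sqrt{\min(\tau,K)}\Big).$$
*For permutation workloads, the same permutation also gives $\mathbb E[q(m)]=\Omega(\sqrt{\min(\tau,K)})$.*

## 4 Ofan Without Approximation

### 4.1 Algorithm

**Ofan [1].** An edge switch has one pointer for each other rack, and an aggregation switch has one for each other pod. A pointer assigns successive northbound packets to the $w$ uplinks in a fixed cyclic order. The starting positions are uniform and independent. Our analysis allows any choice of cyclic orders.

**Private Ofan.** For a host-based counterpart, we give each host its own pointers. One pointer per destination rack selects the aggregation index $a$. For inter-pod packets, one pointer per pair ($a$, destination pod) then selects the core. On a fixed permutation, this is a round-robin over all paths, as in DRB.

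### 4.2 Bounded Delays

Queueing disturbs the arrival patterns that the $N\,D/D/1$ model of [1] assumes. However, the arrivals at an aggregation switch's pointers do not depend on where any aggregation pointer starts. We can therefore analyze one layer at a time (proof in Appendix C).

**Theorem 3.** *Take $K$ from the switch row of Table 1 for Ofan, and from the host row for private Ofan. On every workload of the corresponding column, and for every $m$, we always have $D=O(K)$. Moreover,*
$$\mathbb E[D]=O\big(\sqrt{K\ell}\big).$$

The first bound proves the bounded-queue claim of [1] for the whole network of queues.

**The value of consolidation.** Consider permutation workloads with $\tau,m\ge k^2$. Ofan's expected CCT increase is $O(\sqrt{k\log k})$ on every permutation. Every host-based scheme has a permutation with an expected increase of $\Omega(k)$. Hence no host algorithm can make up for the sharing of pointers in a switch.

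**A tight cell.** Suppose that in slot $t$ every edge switch sends all its northbound packets to aggregation switch $1+(t\bmod w)$, in the spirit of load-balanced switches [12]. Let the aggregation switches run Ofan. Then $D=O(k)$ on every changing workload (Appendix C). For $\tau,m\ge k^2$, the switch-based optimum on changing workloads is therefore exactly $\Theta(k)$.

## 5 Damped Spraying

### 5.1 Algorithm

We now use feedback to handle $\tau<K$. The scheme adapts the self-balancing walk of Alweiss, Liu and Sawhney [5] to many senders that choose paths simultaneously from stale information.

**Nominal routing.** Consider any network whose link set $E$ is divided into $h$ stages, such that stages strictly increase along every path. Each packet $x$ has a nominal path distribution $\mu_x$, determined by its source and destination. Write $v_p\in\{0,1\}^E$ for the indicator vector of path $p$, and $\bar v_x$ for its mean under $\mu_x$. We assume that the nominal routing is feasible:
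$$\sum_{x\text{ released in slot }t}\bar v_x(e)\le1\qquad\text{for all links }e\text{ and slots }t.\tag{1}$$
In the fat tree, $h=6$ and the uniform distribution on shortest paths satisfies (1). With failed links, any feasible weighted routing can be used.

**Counters.** Given a failure probability $\delta\in(0,1)$, set
$$\Lambda=\ln(2|E|m/\delta),\qquad L=\max(\tau,\lceil32h\Lambda\rceil),\qquad\kappa=hL.$$
Divide time into frames of $L$ slots. For frame $j$, define
$$z=\sum_x\big(v_{p(x)}-\bar v_x\big),$$
where $p(x)$ is the path of $x$ and the sum runs over the packets released in frames $j-2,j-4,\dots$. Thus $z(e)$ is the actual minus the nominal traffic of link $e$ from those frames. Since $L\ge\tau$, every host knows $z$ throughout frame $j$.

**Path choice.** Each packet $x$ of frame $j$ independently takes path $p$ with probability
$$\mu_x(p)\left(1-\frac{\langle v_p-\bar v_x,\ z\rangle}{\kappa}\right).\tag{2}$$
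These numbers sum to one. If any is negative, the packet uses $\mu_x$ instead.

### 5.2 Delay Bounds

**Theorem 4.** *Let $h$ be a constant and $\tau$ finite. On every workload that is fixed in advance and satisfies (1), damped spraying achieves*
$$D=O\big(\sqrt{\tau\Lambda}+\Lambda\big)$$
*with probability at least $1-\delta$.*

The proof is in Appendix D. On a fixed permutation, the dependence on $m$ can be removed (Appendix F). On changing workloads it is necessary, at least in the following range (proof in Appendix E).

**Theorem 5.** *Let $\tau\le k$ and $k^8\le m\le2^\tau$. Every switch-based or host-based scheme for the fat tree has a changing workload with*
$$\mathbb E[D]=\Omega\big(\sqrt{\tau\log m}\big).$$
*Damped spraying attains this bound up to a constant factor.*

## 6 Discussion

**When feedback pays.** On worst-case permutations, feedback can improve on Ofan by more than $O(\sqrt{\log k})$ only if it arrives in fewer than $k$ packet times. For scale, the simulations of [1] have round trips of about 150 packet times and radices of at most 64. Faster links increase $\tau$. Our bounds are asymptotic, and we have neither tuned their constants nor run simulations.

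**What remains open.** Our upper bounds hold for every permutation, and hence for a random one. Our lower bounds use permutations that mix concentrated and scattered senders, and they make no claim about uniformly random permutations. We also do not know whether the factor $\sqrt{\log k}$ between Theorems 2 and 3 can be removed.

## 7 Related Work

**Destination-based rotation.** The schemes of §4 build on DRB [3] and Ofan [1, 2]. The analysis in [1] includes an exact bound at the edge uplinks. Our conversion of burst bounds into FIFO delays is standard network calculus [11].

**Parallel packet switches.** Attiya and Hay [7, 8] prove delay lower bounds for demultiplexers with local or outdated information, including randomized ones. Their work is the closest precedent for bounding delay by what a device can know. Their switch has one demultiplexer per external port and slower internal planes. Theorem 2 concerns fat trees, allows shared randomness and pod-wide decisions, and already holds for a single fixed permutation.

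**Online discrepancy.** A randomly started two-port pointer is essentially the local rule of Ajtai et al. [4] for the carpool problem. Our concentration step in Theorem 3 follows the same idea. Lei [10] recently obtained imbalance $O((\log T)^{1/3})$ over $T$ arrivals when decisions are sequential and fully informed. The linear bias in (2), and the quadratic invariant used to analyze it, come from [5], which also assumes immediate information.

**Stale information.** The herding caused by old load reports was studied by Mitzenmacher [9] and motivates recent spraying designs [13]. Los and Sauerwald [6] prove a tight gap of $\Theta(\sqrt{(b/n)\log n})$ for batches of $b$ balls and $n$ bins, for $2n\log n\le b\le n^3$. That is the single-resource analogue of Theorem 4. Their lower bound assumes that a whole batch samples from one distribution. Ours must also rule out coordinated schemes such as clocked round-robin, which would solve their problem exactly.

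## 8 Conclusion

For collectives of at least $K$ slots, the optimal worst-case CCT increase in a slotted three-level fat tree is $\sqrt{\min(\tau,K)}$, up to logarithmic factors. With slow feedback, destination-based rotation attains this value, and switches have a polynomial advantage over hosts. With $\tau\le k$, hosts and switches have the same optimum up to logarithmic factors.

## Appendix A: From Balance to Delay

A *window* is a set of consecutive slots. Call an assignment of paths *$B$-balanced* if, for every link $e$ and window $W$, at most $|W|+B$ of the packets released in $W$ use $e$.

**Lemma 1.** *In an $h$-stage FIFO network, a $B$-balanced assignment has $D\le(2^h-1)B$.*

*Proof.* Let $D_j$ be the largest delay accumulated in the first $j$ stages, with $D_0=0$. Suppose a packet reaches a stage-$j$ link in slot $t$, during a busy period that began in slot $s$.

All packets that reach this link in slots $s,\dots,t$ were released in slots $s-D_{j-1},\dots,t$. There are at most $t-s+1+D_{j-1}+B$ of them, so our packet leaves by slot $t+D_{j-1}+B$. Hence $D_j\le2D_{j-1}+B$. ∎

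## Appendix B: Proof of Theorem 2: Starvation

**Proof outline.** We define a random workload, called a *trap* (Step 1), and bound its backlog in terms of a random sum (Step 2). We show that the sum must fluctuate (Step 3). We then embed traps in the fat tree (Steps 4 and 5).

**Step 1: the trap.** A *group* means either a rack or a pod, with the same meaning throughout a trap. A group has $M$ hosts, $M$ uplinks and $M$ downlinks, where $M=w$ for racks and $M=w^2$ for pods. These links are indexed by $M$ *planes*, namely aggregation indices for racks and cores for pods. A packet that leaves its group on plane $c$ enters its destination group on plane $c$.

Choose a power of two $N$ with $2\le N\le M$, and an integer $1\le R\le N$, such that
$$T:=RN/2\le\min(\tau,m).$$
For $r=1,\dots,R$, phase $r$ consists of the $N/2$ slots ending at $T_r=rN/2$.

Let $V$ be the union of two groups, and split its hosts into $2N$ *bundles* of $M/N$ hosts. Let $H$ be a third group. For each phase $r$ and bundle $i$, choose an *agent* $(r,i)$, which is a set of $M/N$ hosts outside $V\cup H$ with a fixed bijection to bundle $i$. Agents are pairwise disjoint. Against a switch-based scheme, each agent lies within one group, and different agents lie in different groups.

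Draw independent uniform $N$-subsets $I_1,\dots,I_R$ of $\{1,\dots,2N\}$. In phase $r$, bundle $i$ is fed at line rate by agent $(r,i)$ if $i\in I_r$. The other $N$ bundles are fed by $H$. The traffic of phase $R$ continues until slot $m$. Any further traffic avoids $V$. If it comes from an agent, it depends on the sets only through whether that agent was selected. Apart from agents, the hosts in the agents' groups send traffic that does not depend on the sets.

A packet is *committed* to plane $c$ when its host sends it on a path in that plane (host-based case), or when it crosses uplink $c$ of its group (switch-based case). Up to slot $T\le\tau$, views contain no remote information. Hence, whenever $i\in I_r$, the number of packets for $V$ that agent $(r,i)$ commits to plane $c$ by slot $T$ is a nonnegative integer $y_{r,i}(c)$ that depends on $\omega$ alone. The agent releases $M/2$ such packets by slot $T$, so
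$$\sum_c y_{r,i}(c)\le M/2.\tag{3}$$

**Step 2: backlog.** Put
$$A_r(c)=\sum_{i\in I_r}y_{r,i}(c),\qquad A_{\le r}(c)=\sum_{s\le r}A_s(c),\qquad Y_r=\sum_c\big(T_r-A_{\le r}(c)\big)^+.$$
By slot $T_r$, at most $T_r$ packets have left $H$ on plane $c$. The number that have entered $V$ on this plane is therefore at most
$$\min\big(2T_r,\ T_r+A_{\le r}(c)\big).$$
Summing over planes, at least $Y_r$ of the $2MT_r$ packets released for $V$ have not entered it. In each later slot up to $m$, exactly $2M$ more are released and at most $2M$ enter. So at least $Y_r$ packets wait at the end of each slot from $T_r$ to $m$, and
$$Z\ge Y_r/(2M).\tag{4}$$

**Step 3: fluctuation.** Let $Q=\max_r\mathbb E[Y_r]/(2M)$. We claim that
$$Q=\Omega\big(\sqrt{RN}\big)=\Omega\big(\sqrt T\big).\tag{5}$$
Since $R\le N$, we may assume that $Q\le N/64$.

By (3), $\sum_c(T_r-A_{\le r}(c))\ge0$, and hence $\sum_c|A_{\le r}(c)-T_r|\le2Y_r$. Now let $c$ be a uniformly random plane, and omit it from the notation. Then
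$$\mathbb E|A_{\le r}-T_r|\le4Q,\qquad\text{and so}\qquad\mathbb E|A_r-N/2|\le8Q.\tag{6}$$
Let $S_r=\sum_{i=1}^{2N}y_{r,i}$. Since $\mathbb E[A_r\mid\omega,c]=S_r/2$, Jensen's inequality gives $\mathbb E|S_r-N|\le16Q\le N/4$. Call phase $r$ *regular* for $(\omega,c)$ if $N/2\le S_r\le3N/2$. By Markov's inequality, each phase is regular with probability at least $1/2$.

Fix $(\omega,c)$, and let primes denote quantities computed from independent copies of the sets $I_r$. Consider a regular phase $r$. The $y_{r,i}$ are nonnegative integers, so some set $U$ of exactly $3N/2$ indices contains their support. Let $J=|I_r\cap U|$. Then
$$\mathbb E[A_r\mid J]=\frac{S_r}{3N/2}\,J,$$
and the slope is at least $1/3$. The bounds $\binom ab\le2^a/\sqrt a$ and $\binom{2N}N\ge4^N/(2\sqrt N)$ give
$$\Pr[J=j]=\frac{\binom{3N/2}{j}\binom{N/2}{N-j}}{\binom{2N}{N}}\le\frac3{\sqrt N}\qquad\text{for all }j.$$
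Also, $J$ is not constant for any $N\ge2$. Therefore $\mathbb E|J-J'|=\Omega(\sqrt N)$. By Jensen's inequality, there is an absolute $\gamma>0$ such that every regular phase satisfies
$$\mathbb E\big[\,|A_r-A_r'|\ \big|\ \omega,c\,\big]\ge\gamma\sqrt N.\tag{7}$$

For independent uniform signs $\varepsilon_r$ and real $x_r$, Khintchine's inequality [14] and Cauchy–Schwarz give
$$\mathbb E\Big|\sum_{r=1}^R\varepsilon_rx_r\Big|\ge\Big(\tfrac12\sum_rx_r^2\Big)^{1/2}\ge\frac1{\sqrt{2R}}\sum_r|x_r|.$$
Given $(\omega,c)$, the differences $A_r-A'_r$ are independent and symmetric, so this applies to them. At least $R/2$ phases are regular in expectation. With (6) and (7), we obtain
$$8Q\ \ge\ \mathbb E\Big|\sum_r(A_r-A_r')\Big|\ \ge\ \frac1{\sqrt{2R}}\cdot\frac R2\cdot\gamma\sqrt N.$$
This proves (5).

**Step 4: permutation workloads.** Use pods and $R=1$. Let $N$ be the largest power of two not exceeding $\min(2\tau,w/4)$ in the switch-based case, or $\min(2\tau,w^2)$ in the host-based case. Then $T=\Theta(\min(\tau,K))$ and $2T\le K\le m$.

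The last $w$ pods send to the first $w$ pods by a fixed bijection. In the opposite direction we place $w/4$ independent traps. Each owns two pairs $V,V'$ of receiving pods, two sending pods $H,H'$, and $2N$ agents. Agent $i$ sends to bundle $i$ of $V$ if $i\in I_1$, and to bundle $i$ of $V'$ otherwise. The pods $H$ and $H'$ feed the remaining bundles of $V$ and $V'$, respectively.

The $w/2$ sending pods that are not heavy split into exactly $(w/4)\cdot2N$ agents, so the result is a full permutation. In the switch-based case, divide these pods into batches of $2N$. Each batch serves $N$ traps, and each of its pods gives one agent to each of them. The agents of a trap then lie in distinct pods.

Once the sets of the other traps are fixed, each trap satisfies Step 1. Let $\bar Y$ be the average of $Y_1/(2M)$ over the traps. By (5), $\mathbb E[\bar Y]=\Omega(\sqrt T)$. Some fixed permutation attains this bound in expectation over $\omega$.

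By (4), $Z\ge\bar Y$. By Step 2, at least $(w/4)\cdot2M\bar Y=n\bar Y/4$ packets wait at the end of each slot from $T$ to $m$. Hence $q(m)\ge\bar Y/40$.

**Step 5: changing workloads.** Use a single trap with $N=M$ and no further traffic. Each agent is now one host.

- *Switch-based case.* Use racks and $R\le w/2$. The trap needs at most $w^2+3$ of the $2w^2$ racks. Its length $T$ can be any multiple of $w/2$ up to $w^2/4$.
- *Host-based case.* Use pods and $R\le w/2$. The trap needs at most $w^3+3w^2\le n$ hosts. Its length can be any multiple of $w^2/2$ up to $w^3/4$.

If $\tau\ge M/2$, take the largest available $T\le\tau$. Then $T=\Theta(\min(\tau,K))$, and (4) and (5) give the bound for some fixed workload. If $\tau<M/2$, the permutation of Step 4 already gives $\Omega(\sqrt\tau)$. ∎

## Appendix C: Proof of Theorem 3: Ofan's Delay

**Proof outline.** We bound the total pointer error at every link, deduce that the paths are balanced, and apply Lemma 1.

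**Step 1: pointer errors.** After handling $x$ packets, a pointer has assigned $x/w+\epsilon(x)$ of them to a given port. For fixed $x$, the error $\epsilon(x)$ has mean zero over the starting position and ranges over an interval of length at most one. It depends on $x$ only modulo $w$.

Call a pointer *lower* if it chooses an aggregation index, and *upper* if it chooses a core. A lower pointer *feeds* an edge–aggregation link, in either direction, if one of its ports routes its packets over that link. Upper pointers feed aggregation–core links in the same sense. The number of pointers that feed a link and are ever used is at most:

| Scheme and workload | Edge–aggregation link | Aggregation–core link |
|---|---|---|
| Ofan, permutation | $w$ | $2w$ |
| Ofan, changing | $2w^2$ | $2w$ |
| Private Ofan, permutation | $w$ | $w^2$ |
| Private Ofan, changing | $2w^3$ | $2w^3$ |

Each entry is at most the corresponding $K$.

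Let $x_j(t)$ be the number of packets handled by pointer $j$ up to slot $t$. Let $\Delta_e(t)$ be the sum of the errors, at that time and at the relevant ports, of the pointers feeding $e$. We always have $|\Delta_e(t)|\le K$.

For lower pointers, $x_j(t)$ is determined by the workload. For upper pointers, it is determined by the workload and the lower starting positions, on which we condition. In both cases $\Delta_e(t)$ is a sum of independent centered terms. Hoeffding's inequality gives
$$\Pr\big[|\Delta_e(t)|>b\big]\le2e^{-2b^2/K}.\tag{8}$$

**Step 2: all times at once.** For each layer, the vector $(x_j(t)\bmod w)_j$ takes at most $nm+1$ values as $t$ varies. We show that on a permutation it takes only $O(w^2)$ values. This is immediate for lower pointers, which have period $w$, and for private Ofan, which has period $w^2$.

It remains to treat Ofan's upper pointers. Up to slot $m$, the arrivals at an edge uplink, labeled by flow, have period $w$, with at most $w$ arrivals per period. The backlog after slot $t$ is the maximum, over possibly empty windows ending at $t$, of the arrivals minus the window length. Removing a full period from a window cannot decrease this quantity. So the backlog is at most $w$, and it has period $w$ for $w\le t\le m$.

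A FIFO queue holds its most recent arrivals. Hence the labeled departures have period $w$ in slots $w+1,\dots,m$, and they stop by slot $m+w$. In the periodic range, each upper pointer handles a multiple of $w$ packets in any $w^2$ consecutive slots. The vector therefore takes at most $w^2+2w$ values.

Now take a union bound in (8) over the links and these values. With probability at least $1-1/K$,
$$|\Delta_e(t)|\le b\quad\text{for all }e\text{ and }t,\tag{9}$$
where $b=O(\sqrt{K\ell})$ is an integer. Moreover, (9) always holds with $b=K$.

**Step 3: balance.** Assume (9) and fix a window $W$. A link to or from a host carries at most $|W|$ packets released in $W$.

The pointers feeding an edge–aggregation link handle packets that all leave one rack or all enter one rack. They do so in the slot of release. Thus they handle at most $w|W|$ packets of $W$, and at most $|W|+2b$ of these use the link. As in Lemma 1, no packet waits more than $2b$ slots at an edge uplink.

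Next consider an aggregation–core link $e$. Packets released in $W$ meet their upper pointers within a window $W'$ of length $|W|+2b$. The packets that the pointers feeding $e$ handle during $W'$ were released in a window of length $|W|+4b$. Each of them uses one of $w$ fixed links, namely those between the aggregation switch of $e$ and its edge switches, in the direction of $e$. By the previous paragraph, there are at most $w(|W|+6b)$ such packets. By (9), at most $|W|+8b$ of them use $e$.

The assignment is thus $8b$-balanced, and Lemma 1 gives $D=O(b)$. The event that (9) fails contributes only $O(1)$ to $\mathbb E[D]$. ∎

**The clocked variant of §4.2.** Here an edge–aggregation link carries at most $w\lceil|W|/w\rceil\le|W|+w$ packets of a window $W$. The upper pointers always satisfy (9) with $b=k$. Step 3 then applies with this $b$ and gives $D=O(k)$.

## Appendix D: Proof of Theorem 4: Damped Spraying

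**Proof outline.** We show that the contraction caused by (2) offsets the noise added in each frame, so that a single exponential-moment bound holds at all times.

Put $b=\sqrt{8\kappa\Lambda}$. Since $L\ge32h\Lambda$, we have $b\le L/2$.

For a slot $t$ in frame $j$, let $z_t$ be the sum of $v_{p(x)}-\bar v_x$ over the packets of frames $j-2,j-4,\dots$ and the packets of frame $j$ released up to slot $t$. The vector $z$ used in frame $j$ is $z_s$, where $s$ is the last slot of frame $j-2$. For $j\le2$ it is zero. Let $G_j$ be the event that the vectors used in frames $j,j-2,\dots$ all have sup-norm at most $b$.

**Step 1: one packet.** Suppose that $\|z\|_\infty\le b$, and take $u\in\mathbb R^E$ with $\|u\|_2\le(2h)^{-1/2}$. For a path $p$ drawn from $\mu_x$, put
$$\xi=\langle u,v_p-\bar v_x\rangle,\qquad\zeta=\langle z,v_p-\bar v_x\rangle/\kappa.$$
Both have mean zero. Since $\|v_p-\bar v_x\|_2^2\le2h$, we have $|\xi|\le1$. Also $|\zeta|\le2hb/\kappa\le1$, so (2) is a probability distribution.

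Let $C_x$ be the covariance matrix of $v_p$ under $\mu_x$. For $|\xi|\le1$ we have $e^\xi\le1+\xi+\xi^2$. Hence the mean of $e^\xi$ under (2) is
$$\mathbb E_{\mu_x}\big[(1-\zeta)e^\xi\big]\le1-\frac{u^\top C_xz}\kappa+2u^\top C_xu\le\exp\Big(-\frac{u^\top C_xz}\kappa+2u^\top C_xu\Big).\tag{10}$$

**Step 2: one frame.** Let $C$ be the sum of $C_x$ over the packets of frame $j$ released up to slot $t$. This matrix is deterministic, because the workload is fixed in advance. By Cauchy–Schwarz and (1), every vector $g$ satisfies
$$g^\top Cg\le\sum_x\mathbb E_{\mu_x}\langle g,v_p\rangle^2\le h\sum_eg(e)^2\sum_x\bar v_x(e)\le\kappa\|g\|_2^2.$$
So the eigenvalues of $C$ lie in $[0,\kappa]$. For $u'=u-Cu/\kappa$, it follows that
$$\kappa\|u'\|_2^2+u^\top Cu=\kappa\|u\|_2^2-u^\top Cu+\|Cu\|_2^2/\kappa\le\kappa\|u\|_2^2.\tag{11}$$
Given the earlier frames, the path choices in frame $j$ are independent. On $G_j$, (10) therefore gives
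$$\mathbb E\big[e^{\langle u,z_t\rangle}\ \big|\ \text{earlier frames}\big]\le\exp\big(\langle u',z\rangle+2u^\top Cu\big).\tag{12}$$

**Step 3: all frames.** We claim that for every slot $t$ of frame $j$ and every $u$ with $\|u\|_2\le(2h)^{-1/2}$,
$$\mathbb E\big[\mathbf 1_{G_j}\,e^{\langle u,z_t\rangle}\big]\le e^{2\kappa\|u\|_2^2}.\tag{13}$$
For $j\le2$, this follows from (11) and (12) with $z=0$. For $j>2$, we have $G_j\subseteq G_{j-2}$, and (11) gives $\|u'\|_2\le\|u\|_2$. Apply (12), and then the induction hypothesis for $u'$ at the end of frame $j-2$. The left side of (13) is then at most $\exp(2\kappa\|u'\|_2^2+2u^\top Cu)$, and (11) completes the induction.

**Step 4: balance.** Take $u$ to be $\pm b/(4\kappa)$ times a coordinate vector. This is allowed, since $b/(4\kappa)\le1/(8h)$. Markov's inequality and (13) yield
$$\Pr\big[G_j\text{ and }|z_t(e)|>b\big]\le2e^{-b^2/(8\kappa)}=2e^{-\Lambda}.$$
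At the first slot $t$ with $\|z_t\|_\infty>b$, the corresponding event $G_j$ holds. So such a slot exists with probability at most $2|E|me^{-\Lambda}=\delta$.

Suppose there is none. The total deviation from nominal traffic up to slot $t$ is $z_t+z_{s}$, where $s$ ends the previous frame (with $z_0=0$). It is at most $2b$ in absolute value on every link. By (1), the assignment is $4b$-balanced. Lemma 1 gives $D=O(b)=O(\sqrt{\tau\Lambda}+\Lambda)$. ∎

## Appendix E: Proof of Theorem 5: The Logarithm

**Proof outline.** We repeat a one-phase trap many times. Large shortages then occur in more phases than a low-delay scheme can absorb.

Let $N$ be the largest power of two not exceeding $\min(2\tau,w/4)$, so that $\tau/8\le N\le2\tau$. Put
$$\lambda=\Big\lfloor\tfrac18\sqrt{N\log_2m}\Big\rfloor.$$
The hypotheses give $32\le\log_2m\le\tau\le8N$. Hence $1\le\lambda\le N/2$ and $\lambda=\Theta(\sqrt{\tau\log m})$.

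Take $V$, $H$ and $2N$ agents as in Appendix B, with pods as groups and the agents in distinct pods. Run phases of $N/2$ slots until slot $m$. Every phase uses the same agents and a fresh uniform $N$-subset $I$. Agents outside $I$ release nothing.

**Step 1: one phase.** Condition on $\omega$ and on the earlier phases. Let $y_i(c)$ count the packets that agent $i$, if selected, both releases and commits to plane $c$ during this phase. Since $N/2\le\tau$, this number does not depend on the rest of $I$. As in (3), $\sum_c\sum_iy_i(c)\le NM$. So we can fix a plane $c$ with $\sum_iy_i(c)\le N$, and a set $U$ of $N$ indices containing the support of $(y_i(c))_i$.

Put $j=N/2-\lambda$, and call the phase *short* if $A:=\sum_{i\in I}y_i(c)\le j$. Let $H_2$ be the binary entropy. The standard bounds $\binom Nj\ge2^{NH_2(j/N)}/(N+1)$ and $H_2(\frac12-x)\ge1-4x^2$ give
$$\Pr\big[|I\cap U|=j\big]=\frac{\binom Nj^2}{\binom{2N}N}\ge\frac{2^{-8\lambda^2/N}}{(N+1)^2}.$$
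On this event, $A$ is a nonnegative integer with conditional mean at most $j$. By Markov's inequality, $A\le j$ with conditional probability at least $1/(j+1)$. Each phase is therefore short with probability at least $m^{-1/8}k^{-3}$, whatever the past.

**Step 2: many phases.** There are at least $m/k$ complete phases. The number of short phases thus dominates a binomial variable with mean at least $m^{7/8}k^{-4}\ge k^3$. By Chebyshev's inequality, it exceeds $k^3/2>M\lambda$ with probability at least $1/2$.

Suppose this happens and $D<\lambda/2$. In a short phase, the two downlinks of $V$ in the chosen plane carry at most:

- $N/2$ packets that $H$ released in the phase;
- $N/2-\lambda$ packets that the agents released in the phase;
- $2D$ older packets, since these must leave within the first $D$ slots of the phase.

The total is less than $N$, so one of the two links is idle in some slot. The downlinks of $V$ therefore lose more than $M\lambda$ transmission opportunities by slot $m$.

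On the other hand, all $2M(m-D)$ packets released for $V$ by slot $m-D$ are delivered by slot $m$. So at most $2MD<M\lambda$ opportunities are lost, a contradiction. Thus $\mathbb E[D]\ge\lambda/4$, and the same holds for some fixed workload.

**Step 3: tightness.** Under FIFO, $D\le6nm$ always. Theorem 4 with $\delta=1/(nm)$ has $\Lambda=O(\log m)=O(\tau)$, so it gives $\mathbb E[D]=O(\sqrt{\tau\log m})$. ∎

## Appendix F: Proof of Theorem 1

The lower bounds follow from Theorem 2 and $D\ge Z$. For the upper bounds, it suffices to bound $\mathbb E[D]$.

**Slow feedback.** If $\tau\ge K$, use Theorem 3.

**Fast feedback, changing workloads.** If $\tau<K$, use Theorem 4 with $\delta=1/(nm)$, together with $D\le6nm$. Damped spraying is host-based, so it serves both rows of Table 1.

**Fast feedback, permutation workloads.** If $\tau<K$, spray uniformly during the first $\tau$ slots. From slot $\tau+1$ on, every host knows the permutation, and all hosts use the same set of link-disjoint paths.

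Such paths exist by König's theorem, which states that a bipartite multigraph of maximum degree at most $w$ has a proper edge coloring with $w$ colors. First color the flows between distinct racks by aggregation indices. Then, for each index, color its inter-pod flows by the $w$ cores of that index.

The first $\tau$ slots form a run of damped spraying of length at most $\tau$, in which $z=0$. Apply Appendix D to this run with $\delta=1/(n\tau)$, and recall that $\tau<k^3$. With probability at least $1-\delta$, these packets are $O(\sqrt{\tau\log k}+\log k)$-balanced. They are always $n\tau$-balanced. Each later slot adds at most one packet per link, so the same balance holds for the whole run. Lemma 1 completes the proof. ∎
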